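# The Rate of Partitioned BFGS Updating When the Element Nullspaces Are Unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** We study partitioned BFGS for a sum of convex $C^2$ element functions with constant Hessian nullspaces and a nondegenerate minimizer, along runs on which every update is defined. The initial nullspaces are too small for $m$ elements and correct for the others. With exact line searches, the worst asymptotic convergence factor of the function values is shown to be $1-\Theta(1/m)$. It never exceeds $1-1/m$. For even $m\ge4$ it can be at least $e^{-422/m}$, on a smooth problem in $O(m^2)$ variables with dense elements, whose Hessian is arbitrarily close to the identity and whose initial matrices are arbitrarily accurate. A four-variable quadratic shows that superlinear convergence can also be lost with small elements, identity initialization and unit steps.

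*Subject Classifications:* 65K05, 90C53.

## 1. Introduction

The partitioned method of Griewank and Toint [4] minimizes a sum of element functions by keeping one quasi-Newton matrix for each of them. Element Hessians are commonly singular, and their nullspaces need not be known to the user. Section 3 of [4] argues that BFGS is the formula to use in this situation. A single update is uniformly bounded, and curvature wrongly assigned to the nullspace is reduced by the updates. In the experiments of [4], an initial nullspace that is too small costs a factor of two to four in iterations. We ask how large this cost can be, and whether it disappears asymptotically.

Ordinary BFGS converges superlinearly on smooth convex functions with a nondegenerate minimizer (Powell [9]). For the partitioned method, local Q-superlinear convergence is proved in [5] under conditions on the initial matrices, and global convergence is studied by Toint [10]. The closest result to ours is that of Griewank [3]. He treats singular elements by damping the update, and obtains R-superlinear convergence when the elements are uniformly convex.

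One might expect this last conclusion to extend to constant nullspaces, since the update eventually learns them. We show that it does not. If $m$ elements start with too small a nullspace and line searches are exact, the asymptotic number of iterations per digit can be proportional to $m$. This can happen even when the Hessian at the solution is the identity, so that steepest descent converges superlinearly. We also prove that the order $m$ is never exceeded, whatever the condition number, as long as all updates are defined. We know of no earlier bound of either kind.

The mechanism is as follows. A step lying almost in the nullspace of an element adds a rank one matrix to its approximation and removes almost nothing. An element can thus accumulate spurious curvature while the steps pass it by, and release it later. With $m$ elements taking turns, each accumulates for about $m$ times as long as it is active.

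Two of our tools are borrowed. The upper bound uses the trace and determinant argument of [9], in the form given by Byrd and Nocedal [1] and applied to partitioned updates in [3]. The lower bound prescribes a self-similar orbit and then fits a function to it, as in the nonconvex examples of Dai [2] and Mascarenhas [8]. The fit adds small bump functions to a quadratic, as in [6, 7]. In [6] this yields a smooth example on which ordinary BFGS has Q-order one, but remains superlinear.

Section 2 fixes the assumptions and Sect. 3 collects some identities for a singular element. The upper bound is proved in Sect. 4. Sections 5 and 6 contain the lower bound, which is the main result. Section 7 presents the small quadratic example, and Sect. 8 discusses limitations and open questions.

## 2. The Method and the Assumptions

Let $f=\sum_i f_i$ be a finite sum of convex $C^2$ functions on $R^n$. We write $g_i,G_i$ for their gradients and Hessians, and $g,G$ for those of $f$. We assume:

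1. The nullspace $N_i$ of $G_i(x)$ is independent of $x$.
2. The function $f$ has a minimizer $x^*$ at which $G^*=G(x^*)$ is nonsingular.
3. Each initial matrix $B_i^0$ is symmetric positive semi-definite, with nullspace $M_i\subseteq N_i$.

The first two assumptions are those of [4]. The third covers both the correct initial nullspace and the identity matrix in the variables of the element. We call an element *mismatched* if $M_i\ne N_i$.

With $g_k=g(x_k)$ and $B^k=\sum_iB_i^k$, the iteration is

$$B^ks_k=-\alpha_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad \alpha_k>0,\tag{1}$$

$$B_i^{k+1}=B_i^k-\frac{B_i^ks_ks_k^TB_i^k}{s_k^TB_i^ks_k}+\frac{y_iy_i^T}{y_i^Ts_k},\qquad y_i=g_i(x_{k+1})-g_i(x_k).\tag{2}$$

The line search is *exact* if $g_{k+1}^Ts_k=0$. A run is *regular* if it is infinite and $y_i^Ts_k>0$ for all $i$ and $k$. On a regular run $s_k\notin N_i$ and $y_i\perp N_i$, so (2) is defined and preserves the nullspace $M_i$. Each $B^k$ is then positive definite. All our examples are regular, and hence do not depend on a rule for skipping updates.

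The *convergence factor* of a run is

$$\varrho=\limsup_{k\to\infty}\,[f(x_k)-f(x^*)]^{1/k}.$$

Thus $\varrho=0$ means R-superlinear convergence. Norms are Euclidean throughout.

## 3. Updating a Singular Element

We drop the indices in this section. On $M^\perp=(N\cap M^\perp)\oplus N^\perp$ we use coordinates $s=(z,u)$, scaled so that the Hessian form of the element at $x^*$ is $\|u\|^2$. Then $y=(0,\hat y)$, and the inverse $H$ of $B$ on $M^\perp$ obeys

$$H^+=FHF^T+\frac{ss^T}{y^Ts},\qquad F=I-\frac{sy^T}{y^Ts}.\tag{3}$$

The $u$-rows of $F$ are $(0,\,I-u\hat y^T/\hat y^Tu)$. Hence the Schur complement $S=(H_{uu})^{-1}$ undergoes an ordinary BFGS update with the pair $(u,\hat y)$. It satisfies

$$s^TBs\ge u^TSu.\tag{4}$$

Suppose now that the element is quadratic, so that $\hat y=u$. The first two terms of (2) have the quadratic form $x\mapsto\min_t(x+ts)^TB(x+ts)$, which is monotone in $B$. Since the update fixes the true Hessian, a matrix that dominates the true Hessian continues to do so.

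If moreover $S=I$, the quadratic form of $B$ can be written

$$\|u\|^2+(z-Ku)^Th^{-1}(z-Ku)\tag{5}$$

with $h$ positive definite. The update preserves this representation. With $\hat u=u/\|u\|$ and $w=(z-Ku)/\|u\|$, it gives

$$K^+=K+w\hat u^T=K(I-\hat u\hat u^T)+\frac{z\hat u^T}{\|u\|},\qquad h^+=h+ww^T.\tag{6}$$

Indeed, (5) means that $H=LL^T+\operatorname{diag}(h,0)$ with $L=\binom KI$. The matrix $F$ fixes the $z$-space, and

$$s=L^+u,\qquad FL=L^+(I-\hat u\hat u^T)-\tbinom w0\hat u^T.$$

Substitution in (3) yields (6).

## 4. An Upper Bound on the Convergence Factor

Near the solution, and in the metric of its own Hessian, each element matrix gains about one unit of trace per iteration. On average it cannot lose more than it gains. This limits the delay that the mismatched elements can cause.

**Proposition 1.** Let assumptions 1–3 hold with at most $m$ mismatched elements, where $m\ge1$. Then every regular run with exact line searches converges to $x^*$, and

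$$\varrho\le1-\frac1m.$$

*Proof.* The initial level set is compact, and on it each $G_i$ is bounded and uniformly positive definite on $N_i^\perp$. For one element at one iteration, put

$$r_i=\frac{u^TSu}{\|u\|^2},\qquad \tilde q_i=\frac{\|Su\|^2}{u^TSu},\qquad D_i=(\tilde q_i-r_i)+(r_i-1-\ln r_i).$$

Both brackets in $D_i$ are nonnegative. The positive function $\psi(S)=\operatorname{tr}S-\ln\det S$ satisfies

$$\psi(S^+)-\psi(S)=\left[\frac{\|\hat y\|^2}{\hat y^Tu}-1-\ln\frac{\hat y^Tu}{\|u\|^2}\right]-D_i.\tag{7}$$

The square bracket is bounded, so the averages of $\sum_iD_i$ over the first $k$ iterations are bounded. Taking traces in (2) shows the same for $\sum_i\|B_is\|^2/s^TB_is$.

Both sums are therefore bounded along a common subsequence. There (4) gives $s^TBs\ge c\|s\|^2$, and the Schwarz inequality gives $\|Bs\|^2\le C\,s^TBs$, with positive constants $c,C$. The cosine of the angle between $s_k$ and $-g_k$ is thus bounded away from zero on the subsequence. At these iterations the exact search reduces $f$ by at least a fixed multiple of $\|g_k\|^2$. It follows that $\liminf\|g_k\|=0$, and monotonicity of $f(x_k)$ gives $x_k\to x^*$.

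The square bracket in (7) now tends to zero, and so do the averages of $D_i$. Fix a small $\eta>0$. The set $\mathcal K$ of iterations at which $r_i\ge1-\eta$ and $\tilde q_i\le1+\eta$ for all $i$ has density one. By (4),

$$s^TBs\ge(1-\eta)\,s^TG^*s\qquad(k\in\mathcal K).\tag{8}$$

Let $A_i$ be $G_i(x^*)$ plus a positive multiple of the orthogonal projector onto $N_i\cap M_i^\perp$. Take the multiple so small that $\sum_iA_i\preceq(1+\eta)G^*$. With $\dagger$ denoting the pseudoinverse, define

$$q_i=\frac{s^TB_iA_i^\dagger B_is}{s^TB_is},\qquad Q_k=\sum_{i\text{ mismatched}}q_i .$$

For the other elements $q_i=\tilde q_i$. By (2), one update changes the nonnegative quantity $\operatorname{tr}(A_i^\dagger B_i)$ by $1+o(1)-q_i$. Therefore

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}Q_j\le m.\tag{9}$$

Since $B_is$ lies in the range of $A_i$, every vector $x$ satisfies

$$|x^TBs|\le\sum_i(x^TA_ix)^{1/2}(q_i\,s^TB_is)^{1/2}\le\big[(1+\eta)\,(x^TG^*x)\,(\max_iq_i)\,(s^TBs)\big]^{1/2}.$$

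For $k\in\mathcal K$ this implies

$$s^TB(G^*)^{-1}Bs\le(1+\eta)^2\max(1,Q_k)\,s^TBs.\tag{10}$$

Put $\Delta_k=f(x_k)-f(x^*)$. Taylor's theorem, the exactness of the search, (8) and (10) give, for large $k\in\mathcal K$,

$$1-\frac{\Delta_{k+1}}{\Delta_k}=\frac{(1+o(1))\,(s^TBs)^2}{(s^TG^*s)\,(s^TB(G^*)^{-1}Bs)}\ge\frac{1-4\eta}{\max(1,Q_k)}.$$

For $\mu>m$ let

$$\Phi(Q)=\Big(1-\frac1\mu\Big)\exp\frac{Q-\mu}{\mu(\mu-1)}.$$

Concavity of $\ln(1-1/Q)$ for $Q>1$ shows that $\Phi(Q)\ge1-1/\max(1,Q)$ for all $Q\ge0$. Hence $\Delta_{k+1}/\Delta_k\le(1+4\eta/\Phi(0))\,\Phi(Q_k)$ for large $k\in\mathcal K$. At the remaining iterations, which have density zero, the ratio is at most $1\le\Phi(Q_k)/\Phi(0)$. Taking geometric means and using (9), we obtain

$$\varrho\le\big(1+4\eta/\Phi(0)\big)(1-1/\mu).$$

Let $\eta\to0$ and then $\mu\to m$. Q.E.D.

In particular, one mismatched element does not prevent R-superlinear convergence of such a run.

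## 5. A Periodic Model of Slow Convergence

We next show that the dependence on $m$ in Proposition 1 can be improved only by a constant factor.

**Proposition 2.** Let $m\ge4$ be even, let $n=\sum_{i=1}^m\lceil i/48\rceil$, and let $\delta>0$. There exist $C^\infty$ elements on $R^n$, initial matrices and a starting point such that:

- assumptions 1–3 hold with $x^*=0$ and exactly $m$ mismatched elements;
- $G(0)=I$, $\ \|G(x)-I\|\le\delta$ for all $x$, and $\|B_i^0-G_i(0)\|\le\delta$ for all $i$;
- the run with exact line searches is regular, and

$$\lim_{k\to\infty}[f(x_k)-f(0)]^{1/k}=81^{-m/n}\ge e^{-422/m}.\tag{11}$$

In this section we construct a limiting form of the run, in which certain steps lie exactly in element nullspaces. The next section turns it into a regular run.

### The orbit

Put $b_i=\lceil i/48\rceil$ for $1\le i\le m$, and extend this sequence to all integers with period $m$. Define $t_1=1$ and $t_{i+1}=t_i+b_i$. The indices $t_i\le k<t_{i+1}$ form *block* $i$, and for them we set

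$$p_k=i-1+\frac{k-t_i}{b_i}.$$

Thus $p_{k+n}=p_k+m$.

Let $\operatorname{dist}$ be the distance on the circle $R/mZ$. The Fourier coefficients of $9^{-\operatorname{dist}(0,\cdot)}$ are positive multiples of

$$\frac{1-(-1)^j9^{-m/2}}{(\ln9)^2+(2\pi j/m)^2},$$

so this kernel is strictly positive definite. Consequently $R^n$ has a basis of unit vectors $\xi_1,\dots,\xi_n$, which we extend with period $n$, such that

$$\xi_k^T\xi_l=9^{-\operatorname{dist}(p_k,p_l)}.$$

Define points $\bar x_k$, numbers $c_k>0$ and unit vectors $\sigma_k$ by

$$\ell_k=9^{-p_k},\qquad\bar x_k=\ell_k\xi_k,\qquad\bar x_k-\bar x_{k+1}=c_k\sigma_k.$$

The product $\sigma_k^T\xi_l$ vanishes exactly when $p_{k+1}$ lies on a shortest arc from $p_k$ to $p_l$. That is,

$$\sigma_k^T\xi_l=0\iff p_l\in[p_{k+1},\,p_k+m/2]\pmod m.\tag{12}$$

In particular $\sigma_k\perp\bar x_{k+1}$, and the vectors $\sigma_k$ of any $m/2$ consecutive blocks are orthonormal.

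### The mismatched elements

Let $P_i$ be the orthogonal projector onto

$$R_i=\operatorname{span}\{\xi_l:\ t_i\le l\le t_{i+1}\}.$$

An orthonormal basis of $R_i$ consists of the $\sigma_k$ of block $i$ together with $\xi_{t_{i+1}}$. The mismatched elements are

$$f_i(x)=\tfrac18\|P_ix\|^2,\qquad i=1,\dots,m,\tag{13}$$

and their indices are read modulo $m$.

The vectors $\sigma_1,\dots,\sigma_n$ split into two orthonormal sets. The Gram matrix of $\xi_{t_1},\dots,\xi_{t_m}$ has row sums at most $1+2\sum_{j\ge1}9^{-j}=5/4$. Hence

$$\sum_{i=1}^mP_i\preceq\tfrac{13}4I.\tag{14}$$

The *window* $J_i$ is the union of the $m/2-1$ blocks preceding block $i$. By (12), $P_i\sigma_k=0$ if and only if $k\in J_i$ modulo $n$.

The run will start at $k=0$, so only windows with $i\ge1$ matter. Let $T_i$ be the number of nonnegative indices in $J_i$. Then

$$T_i\ge1,\qquad\text{and}\qquad T_i\ge4b_i^2\ \text{ if }b_i\ge2.\tag{15}$$

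To check the second bound, it suffices to take $48<i\le m$, because $T_{i+m}\ge T_i$. The window then contains all blocks $j$ with $i/2<j<i$, and

$$T_i\ge\frac{(i-2)(3i-1)}{8\cdot48}\ge\frac{i^2}{144}\ge4b_i^2.$$

### The curvature to be accumulated

For $k$ in block $i\ge1$ and a parameter $\theta_k\in(0,1)$, put

$$a_k=\theta_k\sigma_k+\frac{\bar x_{k+1}}{c_k},\qquad\Gamma_k=\frac{a_ka_k^T}{\theta_k(1-\theta_k)}.$$

Since $a_k^T\sigma_k=\theta_k$, we have

$$(I+\Gamma_k)\,c_k\sigma_k=\frac{\bar x_k}{1-\theta_k}.\tag{16}$$

With $\rho=9^{-1/b_i}$,

$$\operatorname{tr}\Gamma_k=\frac{\theta_k^2+\rho^2/(1-\rho^2)}{\theta_k(1-\theta_k)}.$$

This equals $2\rho/(1-\rho)$ at $\theta_k=\rho/(1+\rho)$ and is unbounded as $\theta_k\to0$. Thus $4\operatorname{tr}\Gamma_k$ can be given any value not less than $8/(9^{1/b_i}-1)$. This threshold is $1$ when $b_i=1$, and is always below $4b_i$.

By (15), we can choose the $\theta_k$ so that the numbers $\nu_k=4\operatorname{tr}\Gamma_k$ are positive integers whose sum over block $i$ is $T_i$. Assign to the nonnegative indices $j\in J_i$ unit vectors $v_{ij}$, using $a_k/\|a_k\|$ exactly $\nu_k$ times for each $k$ in block $i$. Then

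$$\tfrac14\sum_jv_{ij}v_{ij}^T=\sum_{k\text{ in block }i}\Gamma_k.\tag{17}$$

We make these choices periodically for $i>m$, so that only finitely many vectors and parameters occur.

### The model matrices

Start from $\bar B_i^0=P_i/4$. At an index $k$ in a window of element $i$, add the corresponding matrix $v_{ik}v_{ik}^T/4$. At every other index, apply the BFGS update with the pair $(\sigma_k,P_i\sigma_k/4)$. The resulting matrices $\bar B_i^k$ have range $R_i$ and dominate $P_i/4$.

**Lemma 1.** Each element begins each of its windows with the model matrix $P_i/4$. For every $k\ge1$ there is a number $\bar\alpha_k>1$, taken from a finite set, such that

$$\Big[I+\sum_{i=1}^m(\bar B_i^k-P_i/4)\Big]c_k\sigma_k=\bar\alpha_k\bar x_k.\tag{18}$$

*Proof.* The BFGS updates leave $P_i/4$ unchanged, so the first assertion holds for the first window. Suppose it holds for $J_i$. We claim that, for $t_i\le k\le t_{i+1}$,

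$$\bar B_i^k=\tfrac14P_i+\sum_{k\le l<t_{i+1}}\Gamma_l+\lambda\,\xi_k\xi_k^T\quad\text{with some }\lambda\ge0.\tag{19}$$

At $k=t_i$ this follows from (17), with $\lambda=0$.

Assume (19) for some $k<t_{i+1}$. By (12), $\Gamma_l\sigma_k=0$ for the terms with $l>k$. The update therefore leaves these terms alone and acts on the remaining ones within the plane

$$\operatorname{span}\{\xi_k,\xi_{k+1}\}=\operatorname{span}\{\sigma_k,\xi_{k+1}\}.$$

In this plane the excess over $I/4$ stays positive semi-definite, by Sect. 3. By the secant equation, it annihilates $\sigma_k$ after the update. It is then a nonnegative multiple of $\xi_{k+1}\xi_{k+1}^T$, which proves (19).

At $k=t_{i+1}$, the vector $P_i\sigma_k$ is nonzero and orthogonal to the $\sigma_l$ of block $i$. It is thus a multiple of $\xi_k$, and the update removes the last term of (19). The matrix then equals $P_i/4$ until the next window.

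Finally, let $k$ lie in block $i$. Elements that are in a window contribute nothing to the sum in (18), since their ranges are orthogonal to $\sigma_k$. Of the other elements, only $i$ and, when $k=t_i$, $i-1$ can have any excess. By (19), the left side of (18) is $(I+\Gamma_k)c_k\sigma_k$ plus a nonnegative multiple of $(\xi_k^T\sigma_k)\xi_k$. As $\xi_k^T\sigma_k>0$, (18) follows from (16). Q.E.D.

## 6. Realization of the Model by a Smooth Function

### Coordinates and steps

We write $x^{(l)}$ for the $l$-th coordinate of $x$. Choose orthonormal coordinates with the following two properties:

$$\text{for each }l,\text{ the numbers }\bar x_k^{(l)}\ (k\in Z)\text{ are nonzero and distinct};\tag{20}$$

$$\sum_l\sigma_{k-2}^{(l)}\,\sigma_{k-1}^{(l)}\,\xi_k^{(l)}\big/\sigma_k^{(l)}\ne0\quad\text{for all }k.\tag{21}$$

Almost every rotation satisfies (20), which implies that no $\sigma_k^{(l)}$ vanishes. For (21), clear denominators to obtain a polynomial on the rotation group. None of $\sigma_{k-2},\sigma_{k-1},\xi_k$ is parallel to $\sigma_k$. We may therefore take the first axis orthogonal to $\sigma_k$ but to none of these three, and the other axes not orthogonal to $\sigma_k$. The polynomial is nonzero there, and hence almost everywhere.

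For each $k\ge0$ choose $d_k$ so that

$$P_id_k\text{ is a positive multiple of }v_{ik}\quad\text{whenever }k\in J_i.\tag{22}$$

This is possible because the numbers $\xi_l^Td_k$ can be prescribed freely over one period. The relevant $i$ are $m/2-1$ consecutive integers, and two neighbouring conditions share only one index $l$. Each $a_j$ is a positive combination of $\xi_j$ and $\xi_{j+1}$, so all products $\xi_l^Tv_{ik}$ are positive. The multiples can therefore be matched one after another. We take the $d_k$ from a finite set.

Let $\Lambda$ be large, and then let $\varepsilon>0$ be small. For all integers $k$ put

$$\varepsilon_k=\varepsilon^{2^k},\qquad\eta_k=\varepsilon_{k-2n}.$$

The steps and iterates of the run will be

$$s_0=-\Lambda(\sigma_0+\varepsilon_0d_0),\qquad s_k=-c_k(\sigma_k+\varepsilon_kd_k)\ \ (k\ge1),\qquad x_k=-\sum_{j\ge k}s_j.\tag{23}$$

In particular $x_k=\bar x_k+O(\varepsilon_k\ell_k)$ for $k\ge1$. Constants in this section may depend on $m$ and $\Lambda$, but not on $k$ or $\varepsilon$.

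Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}\{\sigma_k:k\in J_i\}$, which is a nonzero subspace of $N_i$. The elements (13) are initialized by

$$B_i^0=P_i/4+\varepsilon\Pi_i.\tag{24}$$

For small $\varepsilon$, all the vectors $P_is_k$ are nonzero. So (2), (23) and (24) define matrices $B_i^k$, which we now compare with the model.

**Lemma 2.** For sufficiently small $\varepsilon$, we have $B_i^k=\bar B_i^k+O(\eta_k)$ for $1\le i\le m$ and all $k\ge0$.

*Proof.* Use (5) with $z=\Pi_is$ and $u=P_is/2$. Initially $K=0$ and $h=I/\varepsilon$. Scaling a step does not affect the update of a quadratic element, so we replace $s_k$ by $\sigma_k+\varepsilon_kd_k$.

Let $k_0\le k<k_1$ be the nonnegative indices of a window $J_i$, and let the next window of the same element begin at $k_2$. We show inductively that, for a suitable constant $C_0$,

$$\|K_{k_0}\|\le C_0,\qquad\|h_{k_0}\|\le C_0/\varepsilon_{k_0},\qquad\|h_{k_0}^{-1}\|\le C_0\,\varepsilon_{k_0-n}^2.\tag{25}$$

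Below, $c$ and $C$ denote positive constants that do not depend on $C_0$, provided $\varepsilon$ is small enough in terms of $C_0$.

Outside the windows $\|u_k\|\ge c$. The first window has $k_0<n$, so (25) holds for it by (6) and the identity $\varepsilon=\varepsilon_{-1}^2$.

*Inside a window.* Here $\hat u_k=v_{ik}$ and $c\varepsilon_k\le\|u_k\|\le C\varepsilon_k$. Collect as the columns of $W$ and $U$ the vectors $w_k$ and $\hat u_k$ of the steps taken so far in the window. By (6),

$$K=K_{k_0}+WU^T,\qquad h=h_{k_0}+WW^T,$$

$$w_k+\sum_{k_0\le j<k}(\hat u_j^T\hat u_k)\,w_j=\frac{z_k-K_{k_0}u_k}{\|u_k\|}.$$

The numerators on the right are within $C(1+C_0)\varepsilon_k$ of the orthonormal vectors $\sigma_k$. The left sides are the columns of $W$ times a unit triangular matrix. That matrix has entries of modulus at most one, and so has a bounded inverse. Hence all singular values of $W$ lie between $c/\varepsilon_{k_0}$ and $C/\varepsilon_{k_1-1}$. With (25), this gives

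$$W^Th^{-1}W=I-(I+W^Th_{k_0}^{-1}W)^{-1}=I+O(\varepsilon_{k_0}).$$

Since $h\succeq h_{k_0}$, we also have, for an arbitrary unit vector $(z,u)$,

$$h^{-1/2}(z-Ku)=-h^{-1/2}WU^Tu+O(\varepsilon_{k_0-n}).$$

The form (5) is therefore $\|u\|^2+\|U^Tu\|^2+O(\varepsilon_{k_0-n})$. By Lemma 1, this says that

$$B_i^k=\bar B_i^k+O(\varepsilon_{k_0-n})\qquad(k_0\le k\le k_1).\tag{26}$$

*Between windows.* By (6), each step multiplies $K$ by an orthogonal projector and adds a matrix of norm at most $C$. As seen in the proof of Lemma 1, the first $b_i+1$ vectors $\hat u_k$ are within $C\varepsilon_{k_1}$ of an orthonormal basis of $R_i$. The product of their projectors $I-\hat u_k\hat u_k^T$ thus has norm at most $C\varepsilon_{k_1}$. Since $k_2>k_1$, we obtain

$$\|K_{k_2}\|\le C\varepsilon_{k_1}(C_0+1/\varepsilon_{k_1-1})+C\le 2C,$$

$$\|h_{k_2}\|\le C_0/\varepsilon_{k_0}+C(C_0+1/\varepsilon_{k_1-1})^2\le1/\varepsilon_{k_2}.$$

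If $J_i$ has no negative index, then $W$ is square at the end of the window and $k_0=k_2-n$. In this case $\|h_{k_2}^{-1}\|\le C\varepsilon_{k_2-n}^2$. Otherwise $k_2-n\le-1$, and $\|h_{k_2}^{-1}\|\le\varepsilon\le\varepsilon_{k_2-n}^2$. So (25) holds at the next window if $C_0$ was chosen large enough.

Outside the windows the denominators of (2) are bounded away from zero, and the update is Lipschitz in the matrix and the step on the bounded sets concerned. As $k_2-k_0\le n$, estimate (26) extends to $k\le k_2$, and in this range $\varepsilon_{k_0-n}\le\eta_k$. Before the first window the same argument gives an error $O(\varepsilon)=O(\eta_k)$. Q.E.D.

### Proof of Proposition 2

We add to (13) a quadratic element

$$f_0(x)=\tfrac12x^T\Big(\tfrac78I-\tfrac14\sum_{i=1}^mP_i\Big)x,$$

which is strictly convex by (14). It starts from its true Hessian, which the updates preserve. We also add $n$ elements $\phi_l(x^{(l)})$ of one variable, to be constructed so that

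$$\phi_l'(x_k^{(l)})=x_k^{(l)}/8+e_k^{(l)}\tag{27}$$

for certain small vectors $e_k$. Then $g_k=x_k+e_k$.

For an element of one variable, (2) returns the divided difference of its derivative. Hence, for $k\ge1$,

$$B^k=\tilde B^k+\operatorname{diag}\Big(\frac{e_k^{(l)}-e_{k-1}^{(l)}}{s_{k-1}^{(l)}}\Big),\qquad\text{where }\ \tilde B^k=I+\sum_{i=1}^m(B_i^k-P_i/4).$$

The matrices $E_k=\operatorname{diag}(s_{k-1}^{(l)}/s_k^{(l)})$ are uniformly bounded. Equation (1) for $k\ge1$, and the exactness of all line searches, become

$$e_{k-1}=e_k+E_k\big[\tilde B^ks_k+\alpha_k(x_k+e_k)\big]\qquad(k\ge1),\tag{28}$$

$$s_{k-2}^T(x_{k-1}+e_{k-1})=0\qquad(k\ge2).\tag{29}$$

*Solving for the corrections.* We solve these equations backwards. Lemmas 1 and 2 and the orthogonality $\sigma_{k-2}\perp\bar x_{k-1}$ give

$$\tilde B^ks_k+\bar\alpha_kx_k=O(\eta_k\ell_k),\qquad s_{k-2}^Tx_{k-1}=O(\eta_k\ell_k^2).$$

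Suppose that $\|e_k\|\le\eta_k\ell_k$. For $k\ge2$, substituting (28) in (29) gives a linear equation for $\alpha_k$. By (21), its coefficient $s_{k-2}^TE_k(x_k+e_k)$ has modulus at least $c\ell_k^2$. Its solution therefore satisfies $\alpha_k=\bar\alpha_k+O(\eta_k)\ge1/2$. For $k=1$ we take $\alpha_1=\bar\alpha_1$. In both cases (28) gives $e_{k-1}=O(\eta_k\ell_k)$. Since $\eta_k=\eta_{k-1}^2$, we conclude for small $\varepsilon$ that

$$\|e_{k-1}\|\le\eta_{k-1}\ell_{k-1}.$$

Start this recursion from $e_j=0$, let $j\to\infty$, and pass to a diagonal subsequence. The limit satisfies (28) and (29) for all $k$, with $\alpha_k>0$ and $\|e_k\|\le\eta_k\ell_k$.

*Interpolation.* Property (20) and the relation $\bar x_{k+n}=9^{-m}\bar x_k$ show that, for large $\Lambda$ and small $\varepsilon$, there is a $c>0$ with

$$|x_k^{(l)}|\ge c\ell_k,\qquad|x_k^{(l)}-x_j^{(l)}|\ge c(\ell_k+\ell_j)\qquad(j,k\ge0,\ j\ne k).$$

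Let $\chi$ be smooth, supported in $(-c,c)$, and equal to one near zero. Set

$$\phi_l(t)=\frac{t^2}{16}+\sum_{k\ge0}e_k^{(l)}\,(t-x_k^{(l)})\,\chi\Big(\frac{t-x_k^{(l)}}{\ell_k}\Big).$$

The terms of the series have disjoint supports that avoid zero. The $j$-th derivative of the $k$-th term is $O(\eta_k\ell_k^{2-j})$, which is summable for each fixed $j$. Hence $\phi_l$ is $C^\infty$, satisfies (27), and agrees with $t^2/16$ to all orders at zero. Moreover $\phi_l''=1/8+O(\eta_0)>0$. It follows that $x^*=0$, $G(0)=I$ and $G(x)=I+O(\eta_0)$.

*The first iteration.* Give $\phi_l$ the initial approximation $1/8+\beta_l$, where

$$\beta_l=-\,(g_0+\tilde B^0s_0)^{(l)}\big/s_0^{(l)}.$$

Then (1) holds at $k=0$ with $\alpha_0=1$. As $\varepsilon\to0$, the number $\beta_l$ tends to $\bar x_1^{(l)}/(\Lambda\sigma_0^{(l)})$. Taking $\Lambda$ large and then $\varepsilon$ small, we obtain $|\beta_l|<\min(\delta,1/8)$, together with the other bounds by $\delta$.

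Only the elements (13) are mismatched, and all products $y_i^Ts_k$ are positive. Since $f$ is strictly convex, exact line searches determine the run uniquely, so the run is (23). Finally, $f(x_k)$ lies between two positive multiples of $\ell_k^2=81^{-p_k}$, and $p_k/k\to m/n$. The inequalities $n\ge m^2/96$ and $96\ln81<422$ give (11). Q.E.D.

## 7. A Quadratic Example with Small Elements

The construction above uses dense elements and a nonquadratic perturbation. Neither is needed merely to lose superlinear convergence. With coordinate indices read modulo four, consider

$$f(x)=2\sum_{l=1}^4(x^{(l)})^2+4\sum_{l=1}^4(x^{(l)}-x^{(l+1)})^2+5\sum_{l=1}^2(x^{(l)}-x^{(l+2)})^2.\tag{30}$$

Each of the ten squares is an element, and each starts from the identity matrix in its own one or two variables. We call the six two-variable elements *edges*.

**Proposition 3.** There is a starting point from which the run with $\alpha_k=1$ on (30) is regular and satisfies $\|g_{k+1}\|/\|g_k\|\to1/10$. Every step satisfies the strong Wolfe inequalities

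$$f(x_{k+1})\le f(x_k)+\tfrac13g_k^Ts_k,\qquad|g_{k+1}^Ts_k|\le\tfrac13|g_k^Ts_k|.\tag{31}$$

*Proof.* Here $B^0=4I$, and $G$ is circulant with first row $(30,-8,-10,-8)$. Its eigenvalues are $4$ on $\mathbf 1=(1,1,1,1)$, $36$ on $(1,-1,1,-1)$, and $40$ on the remaining plane. With unit steps, $g_{k+1}=(G-B^k)s_k$.

Write an edge as $\frac\kappa2(a^Tx)^2$, where $a^Tx$ is the difference of its variables, and let $b^Tx$ be their sum. After a step $s$ its matrix is

$$\kappa\big[aa^T+(b-Ka)(b-Ka)^T/h\big],\qquad K=b^Ts/a^Ts.\tag{32}$$

Direct calculation gives $h=2\kappa(1+K^2)$ after the first update. Thereafter $h^+=h+(K^+-K)^2$ by (6). The quantity $\gamma=K^2/h$ thus obeys

$$\gamma^+=\frac1{h\tau^2+(1-K\tau)^2},\qquad\tau=a^Ts/b^Ts.\tag{33}$$

*Model directions.* Edge $k$ is the one with $a_k^Tx=x^{(k)}-x^{(k+1)}$. Put $\sigma_1=(11,11,9,-31)$. For $k\ge2$ define

$$\sigma_k(\gamma)=(G+8\gamma\,a_{k-1}a_{k-1}^T)^{-1}w_k,\qquad w_2=\sigma_1,\quad w_k=a_{k-2}\ \ (k\ge3).$$

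Multiplication verifies that

$$\sigma_2(\tfrac59)=\tfrac1{400}(119,101,101,-321),\qquad\sigma_3(\tfrac59)=\tfrac1{800}(21,-19,-1,-1).$$

The later vectors are cyclic shifts of $\sigma_3$. In each of these vectors, and in $\sigma_1$, all entries are nonzero and the only equal pair is the one belonging to edge $k$.

Since $a_k^TG^{-1}a_{k-1}=-1/36$ and $a_{k-1}^T\sigma_k\ne0$, the Sherman–Morrison formula shows that $a_k^T\sigma_k(\gamma)$ is strictly monotone in $\gamma\ge0$. Fix a closed interval $\mathcal J\subset(0,1)$ about $5/9$ on which the entries of $\sigma_k(\gamma)$, its other five differences and the sum belonging to edge $k$ all stay nonzero.

*The first two steps.* Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$. Define $v(t)\perp\mathbf 1$ by

$$(G-4I)\,v(t)=-(G+2\Pi)(\sigma_1+ta_1).$$

The vector $v(0)=-\frac1{24}(313,303,257,-873)$ has distinct entries. Restrict $t$ to a small fixed interval $I_0$ about zero, and for large $\Lambda$ take

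$$x_0=-4G^{-1}(\Lambda\mathbf 1+v(t)).$$

Then $s_0=\Lambda\mathbf 1+v(t)$. After this step the one-variable elements are exact, and every edge has $h\ge c\Lambda^2$. By (32), the excess of each edge over its Hessian is $aa^T/2+O(1/\Lambda)$. Hence

$$B^1=G+2\Pi+O(1/\Lambda),\qquad s_1=\sigma_1+ta_1+O(1/\Lambda).$$

*Choice of $t$.* We construct nested closed intervals $I_k$. Suppose that, on $I_{k-1}$, the step $s_k$ depends continuously on $t$ and has the following properties, as $s_1$ does:

- the ratio $\tau$ of edge $k$ is finite, and has opposite signs and modulus at least $c$ at the two ends of the interval;
- the other five edges receive bounded values of $K$.

For edge $k$, the right side of (33) is continuous in $t$. It equals one where $\tau=0$ and is $O(\Lambda^{-2})$ at the ends. So there is a closed subinterval $I_k$ that it maps onto $\mathcal J$, with ends going to ends. Call its value $\gamma_k$. On $I_k$ we have $\tau\ne0$ and $\tau=O(h^{-1/2})$, and (32) gives

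$$B^{k+1}=G+8\gamma_ka_ka_k^T+O(1/\Lambda).\tag{34}$$

Also $g_{k+1}=(G-B^k)s_k$ is a nonzero multiple of $w_{k+1}+O(1/\Lambda)$. For $k=1$ this holds because $t=O(1/\Lambda)$ on $I_1$. For $k\ge2$ it follows from the preceding instance of (34) and from $|a_{k-1}^Ts_k|\ge c\|s_k\|$.

Therefore $s_{k+1}$ is a nonzero multiple of $\sigma_{k+1}(\gamma_k)+O(1/\Lambda)$. By the choice of $\mathcal J$, it has the two properties above. The constants at each stage depend only on $I_0$ and $\mathcal J$, so one large $\Lambda$ serves for all $k$. Any $t\in\bigcap_kI_k$ gives a regular run.

*The rate.* If $\mathcal J$ is small, the number $K$ of every edge changes by at least one during every late period of four steps. On the four cycle edges it passes between bounded values and values of modulus at least $c\Lambda$. On the two diagonals it takes consecutive values near $\pm10/11$ and $\mp10/9$. Thus every $h$ tends to infinity.

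For late steps the errors above are $O((\min h)^{-1/2})$, and so tend to zero. Since also $\tau\to0$ for edge $k$ at step $k$, we get $\gamma_k\to5/9$. Consequently

$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{40}9\,\big|a_2^T\sigma_3(\tfrac59)\big|=\frac1{10}.$$

Finally, $8a_k^TG^{-1}a_k=19/45$ and $2\Pi\preceq G/18$. Hence $G\preceq B^k\preceq\frac32G$ for $k\ge1$, which implies (31). At $k=0$, (31) follows from $s_0^TGs_0/s_0^TB^0s_0=1+O(\Lambda^{-2})$. Q.E.D.

## 8. Conclusions and Open Questions

Let $\varrho(m)$ be the supremum of the convergence factors of regular runs with exact line searches, under assumptions 1–3 and with at most $m$ mismatched elements. Propositions 1 and 2 give $\varrho(1)=0$ and

$$e^{-422/(m-1)}\le\varrho(m)\le1-\frac1m\qquad(m\ge4).$$

Supplying the nullspaces, as recommended in [4], thus changes the worst asymptotic behaviour from $\Theta(m)$ iterations per digit to R-superlinear convergence. Small initial errors in norm are no substitute.

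Our results concern the unmodified update in exact arithmetic. They leave the following questions open.

1. The constant $422$ has not been optimized. We do not know whether $m(1-\varrho(m))$ has a limit, or whether $\varrho(2)$ and $\varrho(3)$ are positive.
2. The mismatched elements of Proposition 2 are dense, and their ranks grow with $m$. The worst factor for elements of bounded size, or for purely quadratic problems, may be smaller.
3. Both examples use specially chosen starting points. Convergence may still be R-superlinear from almost every start.
4. In both examples some ratios $y_i^Ts/\|s\|^2$ tend to zero. It remains to determine which damping or skipping rules restore superlinear convergence when the nullspaces are unknown.
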